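\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}
\title{Level dependent concentration of measure results using the eigenvalues of an exchangeable pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a square integrable exchangeable pair $(\W,\W')$ in $\R^k$ such that, for an invertible matrix $\Lambda$,
\[
E(\W'|\W)=(I_k-\Lambda)\W\quad\mbox{and}\quad E((W_1'-W_1)^2|\W)\le K^2 .
\]
No bound is placed on the increments of the other coordinates. We ask what the eigenvalues of $\Lambda$ alone say about the tails of $W_1$, and prove that for every $q>0$,
\[
P\Big(W_1\ge K\sqrt{(q+2)T_q}\Big)\le e^{-q}.
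\]
Here $T_q$ is the maximum of $\sum_{\lambda\in A}1/\lambda$ over the sets $A$ of positive eigenvalues whose Carleson separation constant is at least $e^{-q}$. Up to a constant factor, therefore, only the $\lceil q\rceil$ smallest distinct eigenvalues matter at probability $e^{-q}$, and eigenvalues that are close enough together count as one. We also prove $P(W_1\ge t)\le\exp(-t^2/(K^2\tau))$, where $\tau$ is the sum of the reciprocals of the distinct positive eigenvalues.

Converses are given by pairs with bounded increments, allowing a common rescaling of the eigenvalues. The constant $\tau$ is exact for every spectrum. The quantity $T_q$ is optimal up to a constant when the eigenvalues have bounded ratio, and up to a factor $O(\log(2q))$ for every spectrum and integer $q\ge1$. When only lower bounds on the ordered eigenvalues are given, the worst case is determined up to absolute constants at all such levels. We apply the results to U-statistics of P\'olya urn samples and to doubly indexed permutation statistics.
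\end{abstract}

\section{Introduction}
In Stein's method one often studies a random variable $W$ through an exchangeable pair with $E(W'|W)=(1-\lambda)W$. Many statistics do not satisfy this relation for their natural pair. Reinert and R\"ollin \cite{rr} observed that such a statistic can often be made the first coordinate $W_1$ of a vector $\W\in\R^k$ for which
\begin{equation}\label{lin}
E(\W'|\W)=(I_k-\Lambda)\W
\end{equation}
holds with an invertible matrix $\Lambda$. The coordinates $W_2,\ldots,W_k$ are then auxiliary.

For $k=1$, Chatterjee \cite{cha} proved that $P(W_1\ge t)\le\exp(-\lambda t^2/K^2)$ under the condition
\begin{equation}\label{var}
E((W_1'-W_1)^2|\W)\le K^2 .
\end{equation}
Ghosh \cite{gho} treated general $k$. Assuming $\|\W-\W'\|_2\le K$ and a finite moment generating function, he obtained orthant bounds, and in particular
\begin{equation}\label{ghosh}
P(W_1\ge t)\le\exp\left(-\frac{\sigma_1(\Lambda)t^2}{2K^2}\right),
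\end{equation}
where $\sigma_1(\Lambda)$ is the least singular value of $\Lambda$.

The bound (\ref{ghosh}) depends on the units in which the auxiliary coordinates are measured. Shrinking them brings $\|\W-\W'\|_2$ down towards $|W_1-W_1'|$, but may send $\sigma_1(\Lambda)$ to zero. The eigenvalues of $\Lambda$ and condition (\ref{var}) are unaffected by such changes. This suggests the following question. \emph{Given only (\ref{var}) and the eigenvalues of $\Lambda$, how heavy can the tail of $W_1$ be?}

The answer depends on the probability level. At level $e^{-q}$ the variance factor is a sum of reciprocal eigenvalues, taken over a set that is separated, in the sense of Carleson's interpolation theorem \cite{car}, with constant $e^{-q}$. As $q$ grows, more eigenvalues are resolved, and in the far tail all the distinct ones contribute. Examples, in which the eigenvalues may be rescaled by a common factor, show that the far tail constant is exact. They also show that the variance factor at level $e^{-q}$ is correct up to $O(\log(2q))$, and up to a constant for eigenvalues of bounded ratio. One consequence is that $\sigma_1(\Lambda)$ in (\ref{ghosh}) may be replaced by $2\lambda_1/k$, where $\lambda_1$ is the least positive eigenvalue, and that a loss of order $k$ is unavoidable.

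Spectral information has been used for concentration before. A spectral gap gives exponential tails for Lipschitz functions \cite{as}, and Gozlan and Herry \cite{gh} used higher eigenvalues, counted with multiplicity, to obtain exponential concentration around several sets. Those results concern the spectrum of a whole Markov operator, whereas $\Lambda$ describes a single finite dimensional invariant subspace. The Markov operator of an exchangeable pair was used for normal approximation by D\"obler \cite{dob}.

Our upper bound combines two familiar tools. The first is the control of displacement by entropy dissipation along a semigroup, as in Otto and Villani \cite{ov} and, for jump processes, Erbar and Maas \cite{em}. The second is the reproducing kernel attached to a finite Blaschke product, whose zeros we choose in the manner of Fekete points. The examples are built from the birth and death polynomials of Karlin and McGregor \cite{km}.

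Section 2 contains the concentration inequalities and their proof, and Section 3 contains the converses. Sections 4 and 5 apply the inequalities to U-statistics and to doubly indexed permutation statistics.

\section{The main result}
For a finite nonempty set $A\subset(0,\infty)$, put
\[
\tau(A)=\sum_{\lambda\in A}\frac1\lambda,\qquad
B_A(z)=\prod_{\lambda\in A}\frac{\lambda-z}{\lambda+z},\qquad
\delta(A)=\min_{\lambda\in A}\ \prod_{\mu\in A\setminus\{\lambda\}}\left|\frac{\mu-\lambda}{\mu+\lambda}\right| .
\]
The number $\delta(A)$ is Carleson's separation constant. It equals $1$ for a singleton and does not decrease when points are removed. For a finite nonempty $S\subset(0,\infty)$ and $q>0$, define
\[
T_q(S)=\max\{\tau(A):\ \emptyset\ne A\subset S,\ \delta(A)\ge e^{-q}\}.
\]
This is nondecreasing in $q$ and in $S$, lies between $1/\min S$ and $\tau(S)$, and satisfies $T_q(\kappa S)=T_q(S)/\kappa$. A sum over $j\le q$ is understood to stop when the terms run out.

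\begin{theorem}\label{main}
Let $(\W,\W')$ be an exchangeable pair in $\R^k$ with $0<E\|\W\|_2^2<\infty$. Assume (\ref{lin}) with $\Lambda$ invertible, and (\ref{var}) with $K>0$. Let $S=\{\lambda_1<\lambda_2<\cdots\}$ be the set of distinct positive eigenvalues of $\Lambda$. Then
\begin{align}
P\Big(W_1\ge K\sqrt{(q+2)T_q(S)}\Big)&\le e^{-q}&&\mbox{for all } q>0,\label{level}\\
P\Big(W_1\ge K\sqrt{2(q+2)\textstyle\sum_{j\le q}1/\lambda_j}\Big)&\le e^{-q}&&\mbox{for } q=1,2,\ldots,\label{trunc}\\
P(W_1\ge t)&\le\exp\left(-\frac{t^2}{K^2\tau(S)}\right)&&\mbox{for all } t>0.\label{trace}
\end{align}
The same bounds hold for $-W_1$.
\end{theorem}

\begin{remark}\rm
For $k=1$, (\ref{trace}) is Chatterjee's bound. In general $\tau(S)\le k/\lambda_1$. By a change of coordinates the theorem applies to any linear functional of $\W$. So if $\|\W-\W'\|_2\le K$ and $\w$ has nonnegative entries, then
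\[
P(W_i\ge w_i\mbox{ for all }i)\le\exp\left(-\frac{\|\w\|_2^2}{K^2\tau(S)}\right).
\]
When $\Lambda$ is symmetric and all increments are bounded, (\ref{ghosh}) can be the better inequality.
\end{remark}

\begin{remark}\label{cluster}\rm
To see the effect of separation, take $S=\{\lambda(1+j\omega/k):0\le j<k\}$ with $0<\omega\le1$. Any $m$ points of $S$ have $\delta\le(\omega/2)^{m-1}$. If their indices are spaced $\lfloor k/m\rfloor$ apart, then $\delta\ge(\omega/(16e))^{m-1}$, because $(j-1)!(m-j)!\ge(m/(2e))^{m-1}$. Hence, up to absolute constants,
\[
T_q(S)\asymp\frac1\lambda\min\left\{k,\ 1+\frac{q}{\log(2/\omega)}\right\}.
\]
The tail bound is Gaussian up to $q\approx\log(2/\omega)$, exponential up to $q\approx k\log(2/\omega)$, and then Gaussian again with $k$ times the variance. Theorem \ref{conv}(a) below shows that it has the right order in all three ranges.
\end{remark}

We prepare for the proof by introducing the operator of the pair. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2$ of the law of $\W$, and set $LF(\W)=F(\W)-E(F(\W')|\W)$. Exchangeability gives
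\begin{equation}\label{dir}
\langle F,LG\rangle=\tfrac12E\big[(F(\W)-F(\W'))(G(\W)-G(\W'))\big],
\end{equation}
so $L$ is bounded, self-adjoint and nonnegative. By (\ref{lin}), the span of $W_1,\ldots,W_k$ is invariant under $L$, and the characteristic polynomial of $\Lambda$ annihilates $L$ on this span. Since $\Lambda$ is invertible, $S$ is nonempty and there is an orthogonal decomposition
\begin{equation}\label{dec}
W_1=\sum_{\lambda\in S}\varphi_\lambda,\qquad L\varphi_\lambda=\lambda\varphi_\lambda,\qquad E\varphi_\lambda=0 .
\end{equation}
From (\ref{dir}) and (\ref{var}) we also get
\begin{equation}\label{l2}
\|W_1\|^2\le\frac{\langle W_1,LW_1\rangle}{\lambda_1}\le\frac{K^2}{2\lambda_1}.
\end{equation}

\begin{lemma}\label{ent}
Let $h\ge0$ be bounded with $Eh(\W)=1$, and write $\Ent(h)=Eh(\W)\log h(\W)$. Then $f(t)=\langle e^{-tL}h,W_1\rangle$ satisfies
\[
\int_0^\infty f'(t)^2dt\le\frac{K^2}{2}\Ent(h).
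\]
\end{lemma}
\begin{proof}
Replacing $h$ by $(1-\epsilon)h+\epsilon$ multiplies $f$ by $1-\epsilon$ and does not increase the entropy. We may therefore assume that $h$ is bounded away from zero. As $e^{-tL}$ is a Markov operator, $h_t=e^{-tL}h$ obeys the same upper and lower bounds as $h$, and has mean one.

Write $a=h_t(\W)$ and $b=h_t(\W')$. By (\ref{dir}),
\[
f'(t)=-\tfrac12E[(a-b)(W_1-W_1')],\qquad
-\frac{d}{dt}\Ent(h_t)=\tfrac12E[(a-b)(\log a-\log b)].
\]
The logarithmic mean is at most the arithmetic mean, that is, $(a-b)^2\le\frac{a+b}2(a-b)(\log a-\log b)$. The Cauchy--Schwarz inequality then gives
\[
f'(t)^2\le\tfrac14E[(a-b)(\log a-\log b)]\;E\left[\frac{a+b}{2}(W_1-W_1')^2\right].
\]
By exchangeability the last expectation equals $E[a(W_1-W_1')^2]$, which is at most $K^2$. Thus $f'(t)^2\le-\frac{K^2}2\frac{d}{dt}\Ent(h_t)$. Integrate and use $\Ent(h_t)\ge0$.
\end{proof}

\begin{lemma}\label{ker}
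For every finite nonempty $A\subset(0,\infty)$ there is a linear combination $g_A$ of the functions $e^{-\lambda t}$, $\lambda\in A$, with all coefficients nonzero, such that
\[
\int_0^\infty g_A(t)\,ze^{-zt}dt=1-B_A(z)\quad(z>0),\qquad
\int_0^\infty g_A^2\,dt=\int_0^\infty g_A\,dt=2\tau(A).
\]
\end{lemma}
\begin{proof}
The rational function $(1-B_A(z))/z$ vanishes at infinity. Its poles are the points $-\lambda$, $\lambda\in A$, and they are simple. Its partial fraction expansion exhibits it as the Laplace transform of a function $g_A$ of the stated form. Letting $z\to0$ gives $\int g_A=-B_A'(0)=2\tau(A)$. For $\lambda\in A$ we have $\int g_Ae^{-\lambda t}=1/\lambda=\int e^{-\lambda t}$, and hence $\int g_A^2=\int g_A$ by linearity.
\end{proof}

The next lemma collects what we need about separated sets. Part (iii) is a standard splitting argument for interpolating sequences; compare \cite[Chapter X]{gar}.

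\begin{lemma}\label{sep}
Let $S\subset(0,\infty)$ be finite and nonempty, and let $q>0$.
\begin{enumerate}
\item[(i)] There is a nonempty $A\subset S$ with $\delta(A)\ge e^{-q}$ and $\max_S|B_A|\le e^{-q}$.
\item[(ii)] If $q$ is an integer and $A=\{a_1<a_2<\cdots\}$ has $\delta(A)\ge e^{-q}$, then $\tau(A)\le2\sum_{j\le q}1/a_j$.
\item[(iii)] $T_{sq}(S)\le sT_q(S)$ for every positive integer $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Among all subsets of $S$, choose $A$ to maximize
\[
e^{q|A|}\prod_{\lambda,\mu\in A,\ \lambda<\mu}\frac{\mu-\lambda}{\mu+\lambda}.
\]
A singleton does better than the empty set. Removing a point from $A$ cannot increase this quantity, so $\delta(A)\ge e^{-q}$. Adding a point cannot increase it either, so $|B_A|\le e^{-q}$ on $S\setminus A$. Finally $B_A$ vanishes on $A$.

(ii) For $i>q$, keep only the factors that come from the $q$ predecessors of $a_i$. This gives
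\[
e^{-q}\le\delta(A)\le\left(\frac{a_i-a_{i-q}}{a_i+a_{i-q}}\right)^q .
\]
Hence $a_i\ge\frac{e+1}{e-1}a_{i-q}\ge2a_{i-q}$, and we sum a geometric series.

(iii) Suppose $\delta(A)\ge e^{-sq}$, and give the pair $\{\lambda,\mu\}\subset A$ the weight $\log|(\mu+\lambda)/(\mu-\lambda)|$. Split $A$ into $s$ classes, possibly empty, so that the total weight within classes is least. Moving a single point cannot lower this total. So the weight joining a point to its own class is at most $1/s$ of its whole weight, and thus at most $q$. Every nonempty class therefore has $\delta\ge e^{-q}$, which gives $\tau(A)\le sT_q(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $x>0$ with $p=P(W_1\ge x)>0$, and take $h=\mathbf{1}(W_1\ge x)/p$. Then $\Ent(h)=\log(1/p)$ and $\|h\|=p^{-1/2}$. By (\ref{dec}), the function in Lemma \ref{ent} is $f(t)=\sum_{\lambda\in S}\langle h,\varphi_\lambda\rangle e^{-\lambda t}$, and $f(0)\ge x$. For any nonempty $A\subset S$, Lemma \ref{ker} gives the identity
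\[
f(0)=-\int_0^\infty g_A(t)f'(t)\,dt+\Big\langle h,\sum_{\lambda\in S}B_A(\lambda)\varphi_\lambda\Big\rangle .
\]
Apply the Cauchy--Schwarz inequality to both terms. Using Lemmas \ref{ent} and \ref{ker} for the first, and orthogonality and (\ref{l2}) for the second, we obtain
\begin{equation}\label{master}
x\le K\sqrt{\tau(A)\log(1/p)}+\frac{K\max_S|B_A|}{\sqrt{2p\lambda_1}} .
\end{equation}
With $A=S$ the second term vanishes, and (\ref{trace}) follows.

Next take $A$ from Lemma \ref{sep}(i). Both $\tau(A)$ and $1/\lambda_1$ are at most $T_q(S)$. If $p>e^{-q}$, then (\ref{master}) gives
\[
x^2\le K^2T_q(S)\Big(\sqrt q+\sqrt{e^{-q}/2}\Big)^2<K^2T_q(S)(q+2),
\]
since $\sqrt{2qe^{-q}}+e^{-q}/2<2$. This proves (\ref{level}). Lemma \ref{sep}(ii) shows that $T_q(S)\le2\sum_{j\le q}1/\lambda_j$, which gives (\ref{trunc}). For the left tail, use the pair $(-\W,-\W')$.
\end{proof}

\section{Converse results}
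Call an exchangeable pair \emph{$K$-bounded} if it takes finitely many values, $\W$ has nonsingular covariance, (\ref{lin}) holds with $\Lambda$ invertible, and $\|\W-\W'\|_2\le K$. Such a pair satisfies the hypotheses of both (\ref{ghosh}) and Theorem \ref{main}. Its \emph{spectrum} is the set of eigenvalues of $\Lambda$. The value of $K$ can be changed at will by scaling $\W$.

\begin{theorem}\label{conv}
Let $S\subset(0,\infty)$ be finite and nonempty, let $q$ be a positive integer, and put $c=10^{-3}$.
\begin{enumerate}
\item[(a)] Let $D=1+\log_2\min\{4q,\max S/\min S\}$. There are $\kappa>0$ and a $K$-bounded pair with spectrum contained in $\kappa S$ such that
\[
P\Big(W_1\ge cK\sqrt{qT_q(\kappa S)/D}\Big)\ge e^{-q}.
\]
\item[(b)] Let $0<\mu_1\le\cdots\le\mu_k$. There are $\kappa>0$ and a $K$-bounded pair of some dimension $m\le k$, with eigenvalues $\lambda_1<\cdots<\lambda_m$ satisfying $\lambda_j\ge\kappa\mu_j$, such that
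\[
P\Big(W_1\ge cK\sqrt{q\textstyle\sum_{j\le \min(q,k)}1/(\kappa\mu_j)}\Big)\ge e^{-q}.
\]
\item[(c)] For every $\epsilon>0$ there are $\kappa,t>0$ and a $K$-bounded pair with spectrum $\kappa S$ such that
\[
P(W_1\ge t)\ge\exp\left(-\frac{(1+\epsilon)t^2}{K^2\tau(\kappa S)}\right).
\]
Moreover $t^2/(K^2\tau(\kappa S))$ can be taken arbitrarily large.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Parts (a), (b) and (c) are converses to (\ref{level}), (\ref{trunc}) and (\ref{trace}) respectively. Part (a) leaves a gap of $D$ for spectra spread over many scales, and we do not know whether this factor can be removed. Part (b) with all $\mu_j=1$ and $q=k$ gives a pair and a $t>0$ with $P(W_1\ge t)\ge\exp(-\lambda_1t^2/(c^2kK^2))$. This is the loss of order $k$ mentioned in the introduction.
\end{remark}

\begin{remark}\rm
Some rescaling is needed, because $W_1$ is bounded once $\Lambda$ and $K$ are fixed. For example, $|W_1|\le K/\lambda$ when $k=1$. If only (\ref{var}) is required, every smaller $\kappa$ works too, since replacing $\W'$ by $\W$ with probability $1-\theta$ multiplies both $\Lambda$ and $K^2$ by $\theta$. For small $\kappa$, the eigenvalues missing in (a) can then be supplied by independent two-valued coordinates.
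\end{remark}

All the examples are random walks on a path with some leaves attached at one end. In what follows, for $A=\{\lambda_1<\cdots<\lambda_m\}$ we set $\lambda_0=0$ and
\[
\Lambda_0=\mathrm{diag}(\lambda_1,\ldots,\lambda_m),\qquad
\eta=\min_{1\le j\le m}\frac{\lambda_j-\lambda_{j-1}}{\lambda_m}.
\]
Given forward rates $u_0,u_1,\ldots>0$ and backward rates $d_0=0$, $d_1,d_2,\ldots>0$, define polynomials in $z$ by $\phi_{-1}=\phi_0=1$ and
\begin{equation}\label{rec}
u_i(\phi_i-\phi_{i+1})=d_i(\phi_{i-1}-\phi_i)+z\phi_i,\qquad i\ge0 .
\end{equation}
Given also nonzero reals $c_1,\ldots,c_m$, let $\w_i=(c_j\phi_i(\lambda_j))_{j=1}^m$, and let $x_i$ be the sum of the entries of $\w_i$. The next lemma says that once $\w_i$ is small, the path can be terminated without disturbing the eigenvalues.

\begin{lemma}\label{close}
Let $n\ge1$ and $N\ge3\lambda_m$. Suppose that $u_i+d_i\le N$ and $|x_i-x_{i+1}|<K$ for $i<n$, and that
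\[
\|\w_{n-1}\|_1,\ \|\w_n\|_1\le\eta K/8 .
\]
Redefine $d_n=\lambda_m$, and put $\pi_i=\prod_{l<i}u_l/d_{l+1}$. Then there is a $K$-bounded pair in $\R^m$ with spectrum $A/N$ and
\[
P(W_1=x_0)\ge\Big(3\sum_{i=0}^n\pi_i\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
Write $\w_n=(v_1,\ldots,v_m)$. For $1\le j\le m$ and $s=\pm1$, define a rate $\rho_{js}$ and a vector $\mathbf b^{js}$ by
\[
\rho_{js}=\lambda_j\Big(1+\frac{2sv_j}{K}\Big),\qquad b^{js}_j=\frac{sK}2,\qquad b^{js}_l=\frac{\lambda_lv_l}{\rho_{js}-\lambda_l}\quad(l\ne j).
\]
Since $|\rho_{js}-\lambda_j|\le\eta\lambda_j/4$, we have $\frac34\eta\lambda_m\le\rho_{js}\le\frac54\lambda_m$, and $|\rho_{js}-\lambda_l|\ge\frac34\eta\lambda_m$ for $l\ne j$. Consequently
\begin{equation}\label{leaf}
\rho_{js}\mathbf b^{js}=\Lambda_0(\w_n+\mathbf b^{js}),\qquad\sum_{l\ne j}|b^{js}_l|\le K/4 .
\end{equation}
It follows that $\max_{j,s}\mathbf y\cdot\mathbf b^{js}\ge(K/4)\|\mathbf y\|_\infty$ for every $\mathbf y\in\R^m$. Hence the convex hull of the $\mathbf b^{js}$ contains the $\ell_1$ ball of radius $K/4$. The vector $\lambda_m(\w_n-\w_{n-1})-\Lambda_0\w_n$ has $\ell_1$ norm at most $3\lambda_m\eta K/8$. So there are $\gamma_{js}\ge0$ with
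\begin{equation}\label{root}
\sum_{j,s}\gamma_{js}=\tfrac32\eta\lambda_m,\qquad
d_n(\w_n-\w_{n-1})-\sum_{j,s}\gamma_{js}\mathbf b^{js}=\Lambda_0\w_n .
\end{equation}

Take the birth and death chain on $\{0,\ldots,n\}$ with the given rates, and place state $i$ at $\w_i$. For each $\gamma_{js}>0$, attach to state $n$ a leaf placed at $\w_n+\mathbf b^{js}$, entered at rate $\gamma_{js}$ and left at rate $\rho_{js}$. This chain is reversible, with weight $\pi_i$ at state $i$ and weight $\pi_n\gamma_{js}/\rho_{js}$ at a leaf. The leaves weigh at most $2\pi_n$ in total, which gives the stated bound for the stationary probability of state $0$.

The total rate out of any state is at most $N$. Divide the rates by $N$ to get transition probabilities, with the chain staying put otherwise. Let $\mathbf Z,\mathbf Z'$ be the positions at two consecutive times in stationarity. This pair is exchangeable, and (\ref{rec}), (\ref{leaf}) and (\ref{root}) say that
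\[
E(\mathbf Z'|\mathbf Z)=(I_m-\Lambda_0/N)\mathbf Z .
\]
The coordinates of $\mathbf Z$ are nonzero eigenfunctions with distinct eigenvalues, so they are uncorrelated and the covariance is nonsingular. Their sum changes by less than $K$ along every edge, since $\|\mathbf b^{js}\|_1\le3K/4$. For small $\epsilon>0$, the invertible linear image $\W=(Z_1+\cdots+Z_m,\epsilon Z_2,\ldots,\epsilon Z_m)$ therefore gives the required pair.
\end{proof}

\subsection{Examples at a prescribed level}
Let $\ell_j=\prod_{l\ne j}\lambda_l/(\lambda_l-\lambda_j)$. For any function $F$, the sum $\sum_j\ell_jF(\lambda_j)$ is the value at $0$ of the polynomial of degree less than $m$ that interpolates $F$ on $A$.

\begin{lemma}\label{path}
Suppose that
\begin{equation}\label{cond}
H\ge\lambda_m\tau(A)\quad\mbox{and}\quad\log\frac{24H|\ell_j|}{\eta}\le\frac{9H\lambda_j}{\lambda_m}\quad\mbox{for all }j .
\end{equation}
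Then for $\kappa=\tau(A)/(10H)$ there is a $K$-bounded pair in $\R^m$ with spectrum $\kappa A$ and
\[
P\Big(W_1\ge K\sqrt{0.9H\tau(\kappa A)}\Big)\ge e^{-60H}.
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau(A)$ and $R=H/\tau$. Then $R\ge\lambda_m$ and $H\ge\lambda_m\tau\ge1$. We take
\[
K=\frac1{3R},\qquad N=10R,\qquad c_j=\frac{\ell_j}{\lambda_j}.
\]
The polynomial interpolating $1/z$ on $A$ is $(1-\prod_j(1-z/\lambda_j))/z$, so $x_0=\tau$. The rates will be $u_i=4r_i$ for $i\ge0$ and $d_i=r_i$ for $i\ge1$, where $r_i\ge\lambda_m$ is chosen recursively. Then (\ref{rec}) reads
\begin{equation}\label{rec2}
4(\phi_i-\phi_{i+1})=\phi_{i-1}-\phi_i+z\phi_i/r_i .
\end{equation}

Suppose $r_0,\ldots,r_{i-1}\ge\lambda_m$ have been chosen, so that $\phi_i$ is determined. We claim that
\[
y_i:=\sum_j\ell_j\phi_i(\lambda_j)\in[0,1].
\]
For real $z\le\lambda_m$, induction in (\ref{rec2}) gives $\phi_{l+1}\ge\phi_l/2>0$ for $l<i$. The zeros of $\phi_i$ are real, because they are the eigenvalues of a tridiagonal matrix that is similar to a symmetric one. As $\phi_i(0)=1$, the polynomial $\phi_i$ is a product of factors $1-z/\theta$ with $\theta>\lambda_m$. Its derivatives on $[0,\lambda_m]$ therefore alternate in sign, and so do its divided differences. Newton's interpolation formula and its remainder give
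\[
y_i=\sum_{j=1}^m\phi_i[\lambda_1,\ldots,\lambda_j]\prod_{l<j}(-\lambda_l)\ge0,\qquad
1-y_i=\phi_i[0,\lambda_1,\ldots,\lambda_m]\prod_{l=1}^m(-\lambda_l)\ge0,
\]
where the products start at $l=1$. This proves the claim. We now set $r_i=\lambda_m+Ry_i$, which lies in $[\lambda_m,2R]$. In particular $u_i+d_i\le N$.

Put $\Delta_i=x_i-x_{i+1}$ and $\Delta_{-1}=0$. By (\ref{rec2}),
\begin{equation}\label{delta}
4\Delta_i=\Delta_{i-1}+y_i/r_i .
\end{equation}
Since $0\le y_i/r_i<1/R$, we obtain $0\le\Delta_i<K$ for all $i$.

It remains to bound the length of the path. Let $t_i=\sum_{l<i}1/(4r_l)$. For $0<z\le\lambda_m$, (\ref{rec2}) shows that $\phi_i(z)$ decreases in $i$, and then that $\phi_{i+1}\le(1-z/(4r_i))\phi_i$. Hence $0<\phi_i(z)\le e^{-zt_i}$. Thus $x_i\to0$ and $\sum_i\Delta_i=\tau$, and summing (\ref{delta}) gives $\sum_iy_i/r_i=3\tau$. Therefore
\[
i=\sum_{l<i}\frac{\lambda_m+Ry_l}{r_l}\le4\lambda_mt_i+3H .
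\]
Take $n=\lceil39H\rceil+1\le41H$. For $i\ge n-1$ we have $t_i\ge9H/\lambda_m$, so by (\ref{cond}),
\[
\|\w_i\|_1\le\sum_j\frac{|\ell_j|}{\lambda_j}e^{-9H\lambda_j/\lambda_m}\le\frac{\eta\tau}{24H}=\frac{\eta K}8 .
\]

Lemma \ref{close} now applies, and $1/N=\kappa$. The weights satisfy $\pi_i\le4^ir_0/\lambda_m\le2H\cdot4^i$, so $3\sum_i\pi_i\le8H\cdot4^n\le e^{60H}$. Finally $K^2\tau(\kappa A)=K^2N\tau=\tau^2/(0.9H)$, so the threshold in the statement equals $x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}(a) and (b)]
We first prove both statements with $\sqrt{0.45}$ in place of $c$ and $e^{-240q}$ in place of $e^{-q}$.

For (a), let $A_0\subset S$ attain $T=T_q(S)$, and let $a=\min A_0$. By Lemma \ref{sep}(ii), the $q$ smallest points of $A_0$ contribute at least $T/2$ to $\tau(A_0)$. Those among them that exceed $4qa$ contribute at most $1/(4a)\le T/4$. The others lie in at most $D$ intervals of the form $[2^ia,2^{i+1}a)$. So there is $A\subset A_0$ with
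\[
|A|\le q,\qquad\lambda_m<2\lambda_1,\qquad\delta(A)\ge e^{-q},\qquad\tau(A)\ge T/(4D).
\]
Take $H=2q\ge\lambda_m\tau(A)$. We have $|\ell_j|\le1/\delta(A)\le e^q$. Also $\eta\ge e^{-q}$, since $\lambda_1/\lambda_m>1/2$ and any two points of $A$ have sum at least $\lambda_m$. Hence
\[
\log(24H|\ell_j|/\eta)\le\log(48q)+2q\le6q\le9H\lambda_j/\lambda_m .
\]
Lemma \ref{path} gives the claim, because $0.9H\tau(A)\ge0.45qT/D$.

For (b), put $s_q=\sum_{j\le \min(q,k)}1/\mu_j$, and let $a_j=s_q\mu_j+j$ for $j\le\min(q,k)$. These numbers exceed $1$ and are at least $1$ apart. Since $j\le s_q\mu_j$, we have $\frac12\le\sum_j1/a_j\le1$. Take $H=4q$. The $a_j$ above $H$ contribute at most $1/4$ to this sum. So either those in $[1,\sqrt H]$ or those in $(\sqrt H,H]$ form a set $A$ with $\tau(A)\ge1/8$. This set also satisfies
\[
\tau(A)\le1,\qquad\lambda_m\le H,\qquad\lambda_m/\lambda_1\le\sqrt H,\qquad\eta\ge1/H .
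\]

To bound $|\ell_j|$, note that a factor with $\lambda_l>2\lambda_j$ is at most $e^{2\lambda_j/\lambda_l}$, so these factors have product at most $e^{2\lambda_j}$. Each remaining factor is at most $2\lambda_j/|l-j|$ in absolute value. On each side of $j$, the product of these bounds has the form $(2\lambda_j)^r/r!\le e^{2\lambda_j}$. Therefore
\[
\log|\ell_j|\le6\lambda_j\le\frac{6H\lambda_j}{\lambda_m},\qquad
\log\frac{24H}\eta\le\log(24H^2)\le3\sqrt H\le\frac{3H\lambda_j}{\lambda_m},
\]
where we used $H\ge4$. Lemma \ref{path} gives a pair with spectrum $\kappa'A$ for some $\kappa'>0$. Put $\kappa=\kappa's_q$. The $j$th smallest eigenvalue is at least $\kappa'a_j\ge\kappa\mu_j$, and $0.9H\tau(\kappa'A)\ge0.45qs_q/\kappa$, as claimed.

We now pass to probability $e^{-q}$. If $q\ge240$, apply the above with $q'=\lfloor q/240\rfloor\ge q/480$. Lemma \ref{sep}(iii) gives $T_q\le480T_{q'}$. Also $s_q\le480s_{q'}$, and $D$ is nondecreasing in $q$. Since $\sqrt{0.45}/480>c$, both statements follow.

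If $q<240$, let $W=\pm K/2$ with equal probabilities and $W'=-W$. Then $\Lambda=2$, and we take $\kappa=2/\min S$ in (a) and $\kappa=2/\mu_1$ in (b). Both thresholds are at most $cKq<K/2$, and $P(W=K/2)=1/2>e^{-q}$.
\end{proof}

\subsection{The exact constant in the far tail}
The step from Lemma \ref{ent} to (\ref{trace}) is an equality when $-f'$ is a positive multiple of $g_S$. We therefore construct a path along which the first coordinate has velocity close to $-g_S(t)$ at time $t$.

\begin{proof}[Proof of Theorem \ref{conv}(c)]
Take $A=S$, $\tau=\tau(S)$ and $g=g_S$. Define $c_j\neq0$ by $g(t)=\sum_jc_j\lambda_je^{-\lambda_jt}$, so that $x_0=\int g=2\tau$. Let $M$ be a large parameter; implied constants below depend only on $S$. Put $K=M^{-5}$, $N=M^6$, $t_0=0$ and
\[
h_i=\frac{K}{|g(t_i)|+1/M},\qquad t_{i+1}=t_i+h_i .
\]
Then $h_i\le M^{-4}$ and $1/(Nh_i)=O(1/M)$. Choose $u_0=1/h_0$ and, for $i\ge1$,
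\[
u_i=\frac{Nh_{i-1}+1}{h_{i-1}+h_i},\qquad d_i=\frac{Nh_i-1}{h_{i-1}+h_i}.
\]
For large $M$ these rates are positive and $u_0\le N$. For $i\ge1$ they satisfy $u_i+d_i=N$ and $u_ih_i=d_ih_{i-1}+1$.

Fix $z\in S$, and write $\phi_{i+1}(z)=(1-zh_iv_i)\phi_i(z)$. Then $v_0=1$, and (\ref{rec}) becomes
\[
u_ih_iv_i=\frac{d_ih_{i-1}v_{i-1}}{1-zh_{i-1}v_{i-1}}+1 .
\]
Let $\beta=8\lambda_mM^{-2}$, with $M$ so large that $\beta\le1$. If $1\le v_{i-1}\le1+\beta$, the right side is at least $u_ih_i$ and at most
\[
(1+\beta)d_ih_{i-1}(1+4zh_{i-1})+1\le(1+\beta)d_ih_{i-1}+8zNh_{i-1}^2+1\le(1+\beta)u_ih_i .
\]
By induction, $1\le v_i\le1+\beta$ for all $i$. It follows that
\[
\exp\big(-zt_i(1+O(M^{-2}))\big)\le\phi_i(z)\le e^{-zt_i},
\]
and so $\phi_i(z)=e^{-zt_i}+O(M^{-2})$ uniformly in $i$. Hence
\[
x_i-x_{i+1}=h_i\big(g(t_i)+O(M^{-2})\big),
\]
which is less than $K$ in absolute value for large $M$. Let $n$ be the first index with $t_{n-1}\ge6\lambda_1^{-1}\log M$. Then $\|\w_{n-1}\|_1$ and $\|\w_n\|_1$ are $O(M^{-6})$, and Lemma \ref{close} applies.

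It remains to estimate the weights. For $1\le i\le n$,
\[
\pi_i=\frac{u_0}{d_i}\cdot\frac{Nh_0+1}{Nh_{i-1}+1}\prod_{l=1}^{i-1}\frac{Nh_l+1}{Nh_l-1}.
\]
The first two factors, and $n$ itself, are bounded by powers of $M$. Therefore
\[
\log\Big(3\sum_{i=0}^n\pi_i\Big)\le O(\log M)+(1+o(1))\sum_{l<n}\frac2{Nh_l}
=O(\log M)+\frac{2+o(1)}{NK^2}\sum_{l<n}h_l\Big(|g(t_l)|+\frac1M\Big)^2 .
\]
The last sum is a Riemann sum of a uniformly Lipschitz function, with mesh at most $M^{-4}$, over an interval whose length is of order $\log M$. It converges to $\int_0^\infty g^2=2\tau$. As $NK^2=M^{-4}$, we conclude that
\[
P(W_1\ge2\tau)\ge\exp\big(-(1+o(1))\,4\tau M^4\big).
\]
With $t=2\tau$ and $\kappa=1/N$ we have $t^2/(K^2\tau(\kappa S))=4\tau M^4$. Taking $M$ large completes the proof.
\end{proof}

\section{An application to U-statistics}
Let $\nu$ be a probability measure on a Polish space, and let $\alpha>0$. A P\'olya urn sample $\mathbf X=(X_1,\ldots,X_n)$ is generated by drawing $X_{i+1}$ from $(\alpha\nu+\sum_{l\le i}\delta_{X_l})/(\alpha+i)$, where $\delta_x$ is the point mass at $x$. The sample is exchangeable \cite{bm}, so the law of $X_i$ given the other coordinates is
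\[
\frac{\alpha\nu+\sum_{l\ne i}\delta_{X_l}}{\alpha+n-1}.
\]
Let $\mathbf X^i$ be the sample with $X_i$ redrawn from this law. We allow $\alpha=\infty$, which is the i.i.d.\ case, and read the formulas as limits. For a bounded symmetric measurable kernel $\psi$ of degree $d\le n$, let $U(\mathbf X)=\sum_{|J|=d}\psi(X_J)$.

\begin{theorem}\label{ustat}
If $\sum_iE\big((U(\mathbf X^i)-U(\mathbf X))^2|\mathbf X\big)\le v$ almost surely, then for all $t>0$,
\[
P(U-EU\ge t),\ P(U-EU\le-t)\le\exp\left(-\frac{t^2}{v\Gamma}\right),\quad\mbox{where}\quad
\Gamma=\sum_{j=1}^d\frac{\alpha+n-1}{j(\alpha+j-1)}.
\]
\end{theorem}
\begin{proof}
Let $\mathbf X'=\mathbf X^I$ with $I$ uniform and independent. Then $(\mathbf X,\mathbf X')$ is exchangeable. Let $U_j$ be a U-statistic of degree $j$ with bounded symmetric kernel $\psi_j$.

When $X_i$ is redrawn, a term $\psi_j(X_J)$ with $i\in J$ becomes $\psi_j(X_{J\setminus\{i\}},Y)$. Here $Y$ is a fresh draw from $\nu$, a copy of some $X_l$ with $l\in J\setminus\{i\}$, or a copy of some $X_l$ with $l\notin J$. Take conditional expectations and sum over $J$ and $i$. The first two cases give a U-statistic of degree $j-1$ with a bounded symmetric kernel. In the third case each $j$-set occurs $j(n-j)$ times. Hence, for some such statistic $U_{j-1}$,
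\[
E(U_j(\mathbf X')|\mathbf X)=(1-\lambda_j)U_j+U_{j-1},\qquad
\lambda_j=\frac jn\Big(1-\frac{n-j}{\alpha+n-1}\Big)=\frac{j(\alpha+j-1)}{n(\alpha+n-1)}.
\]
Starting from $U_d=U$, this defines $U_{d-1},\ldots,U_0$, and $U_0$ is constant. After centering, $(U_d,\ldots,U_1)$ satisfies (\ref{lin}) with a triangular matrix whose diagonal entries are the $\lambda_j$. Apply (\ref{trace}) with $K^2=v/n$.
\end{proof}

For finite $\alpha$ the series defining $\Gamma$ converges as $d\to\infty$. Taking $d=n$, the theorem covers \emph{every} bounded symmetric statistic, uniformly in $\nu$. When $\alpha=1$, for instance, $\Gamma\le\pi^2n/6$, while linear statistics have $\Gamma=n$. By contrast, the diffusion limit of this chain, the Fleming--Viot process, satisfies no logarithmic Sobolev inequality when $\nu$ has infinite support \cite{sta}.

For $\alpha=\infty$ the embedding is, up to scaling, that of \cite{rr2}, which was also used in \cite{gho}, and $\Gamma=1+\frac12+\cdots+\frac1d$. The entropy method \cite{blm} gives the same bound with $2$ in place of $\Gamma$, so in this case the theorem improves on it only for $d\le3$.

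\section{Doubly indexed permutation statistics}
Let $n\ge4$, let $\pi$ be a uniform permutation of $\{1,\ldots,n\}$, and let
\[
V(\pi)=\sum_{s\ne t}a_{s,t,\pi(s),\pi(t)}
\]
for an arbitrary real array. Let $\pi'$ be $\pi$ composed on the right with a uniform transposition. The embedding of $V$ used in \cite{rr,gho} has a remainder term. Since Theorem \ref{main} places no condition on the increments of the auxiliary coordinates, we can use an exact embedding without computing it.

\begin{theorem}
If $E\big((V(\pi')-V(\pi))^2|\pi\big)\le K^2$, then for all $t>0$,
\[
P(V-EV\ge t),\ P(V-EV\le-t)\le\exp\left(-\frac{4t^2}{(4n-3)K^2}\right).
\]
If $a_{s,t,i,j}=a_{s,t,j,i}$ for all indices, $4n-3$ may be replaced by $3n-2$.
\end{theorem}
\begin{proof}
Under right translation, $V$ lies in a sum of copies of the permutation representation on ordered pairs. Its nontrivial irreducible constituents have shapes $(n-1,1)$, $(n-2,2)$ and $(n-2,1,1)$. On the isotypic component of a given shape, averaging over transpositions multiplies by the sum of the contents of the shape divided by $\binom n2$; see \cite{ds}. Thus $V-EV=\varphi_1+\varphi_2+\varphi_3$, where $E(\varphi_j(\pi')|\pi)=(1-\lambda_j)\varphi_j(\pi)$ and
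\[
\lambda_1=\frac2{n-1},\qquad\lambda_2=\frac4n,\qquad\lambda_3=\frac4{n-1}.
\]
The vector $(V-EV,\varphi_2,\varphi_3)$ satisfies (\ref{lin}) with these eigenvalues, whose reciprocals sum to $(4n-3)/4$. In the symmetric case only unordered pairs occur. Then $\varphi_3=0$ can be dropped, and the sum is $(3n-2)/4$. In both cases (\ref{trace}) gives the result.
\end{proof}

If the array is bounded by $b$, a transposition alters at most $4n-6$ terms, and we may take $K=8bn$. Each tail of $n^{-3/2}(V-EV)$ is then at most $\exp(-t^2/(64b^2))$, and at most $\exp(-t^2/(48b^2))$ in the symmetric case. The bound in \cite{gho} assumes symmetry and has a denominator larger than $192b^2$. Bounds of the same order follow from the modified logarithmic Sobolev inequality for random transpositions \cite{bt}, and inequalities of Hanson--Wright type are given in \cite{zxdh}.

\end{document}
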